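# Batched composite likelihoods are fully efficient for long-memory random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal combination of composite likelihood scores gives every sub-likelihood its own weight, and is infeasible for large datasets. A practical alternative averages the translates of each sub-score and combines a few such batches. Under long-range dependence the batches can have slow rates and non-Gaussian limits, so this appears costly. We show that it loses no information per observation. The data may be any local, noisy, nonlinear function of a Gaussian field with power-law correlations, in any dimension. First, for every translation-invariant family of sub-scores, finitely many batches come arbitrarily close to the information rate of the individually weighted optimum. In particular, combinations of block likelihoods attain the Fisher information rate of the full likelihood. The only excluded memory exponents form an explicit countable set, on which the conclusion can fail. Second, information that grows more slowly than the sample size must grow at one of finitely many rates, and batching attains that rate. Third, for regular latent Gaussian models and almost every parameter, the full likelihood is locally asymptotically normal. The posterior of the parameters other than the latent mean, given batched summaries, then merges with the full posterior in total variation.

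Keywords: Approximate Bayesian computation; Composite scores; Fisher information rate; Godambe information; Long-range dependence.

## 1 Introduction

A composite likelihood replaces an intractable joint density by a weighted product of low-dimensional marginal densities (Lindsay 1988). Its efficiency depends on the weights. The best linear combination of the sub-scores is the projection of the full score onto their span (Heyde 1997; Lindsay, Yi and Sun 2011). Computing it requires the inverse covariance matrix of all the sub-scores, which has of order $N^2$ rows for the pairs among $N$ observations. Huang and Ferrari (2017) reduce this burden by selecting a sparse subset.

Li, White and Prangle (2024) instead average identically distributed sub-scores into a few batches, which they use as summary statistics in approximate Bayesian computation (ABC). Under a joint central limit theorem and further conditions on the density of the summaries, they show that the resulting posterior combines the batches optimally. Their simulations come close to the full posterior in several models. This leaves two questions. How much information is lost by batching? Can finitely many batches approach the efficiency of the full likelihood?

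For weakly dependent data a favourable answer is expected, because distant blocks are nearly independent. Gallant and Long (1997) give a related efficiency result for simulated score moments. Under long memory the existing results for composite likelihood are negative. In the ARFIMA$(0,r,0)$ model the pairwise estimator loses the root-$n$ rate when $r\ge1/4$ (Davis and Yau 2011). Bennedsen, Christensen and Christensen (2024) find the same failure, with a Rosenblatt limit, for tuples of any fixed size. In the experiments of Li, White and Prangle, combining lags slows the loss of efficiency but does not stop it.

For directly observed Gaussian series there is a known remedy: the slow terms cancel in differences of sample autocovariances (Hosking 1996) and in variations of higher-order increments (Istas and Lang 1997). The full likelihood is also well understood there (Dahlhaus 1989; Takabatake, Yu and Zhang 2025). A recent preprint proves local asymptotic normality for fractional stochastic volatility models with non-Gaussian noise (arXiv:2612.36936). For a general nonlinear observation of a long-memory field, however, the full score is a nonlocal function with no useful explicit form. To our knowledge, even the existence of a limiting Fisher information per observation was not known in this generality.

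This paper makes three contributions. First, Section 2.3 shows that batching preserves the information rate of any translation-invariant family of sub-scores. Section 2.4 deduces that block likelihoods, suitably combined, are fully efficient. Neither result needs a mixing condition on the latent field given the data, or any condition on the parametrisation beyond the existence of scores. Second, Section 2.3 identifies all possible slower rates. Third, Section 3 shows that summary-based posteriors perform the required combination automatically. Section 4 gives examples, and the proofs are in the Supplement.

## 2 Optimal combination of batched scores

### 2.1 Notations

The field $Y=(Y_t)_{t\in\mathbb Z^d}$ takes values in a standard Borel space and is stationary under every $\theta\in\mathbb R^p$. It is observed on $\Lambda_n=\{1,\dots,n\}^d$, and $N=n^d$. Expectations and the $L^2$ norm $\|\cdot\|$ refer to the true value $\theta_0$ unless indicated. We write $T^t$ for the shift by $t$ and $\langle t\rangle=1+|t|$. A function is *local* if it depends on finitely many sites.

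Assume that each finite marginal $Y_A$ is differentiable in quadratic mean at $\theta_0$, with score $s_A$. For a square-integrable function $\psi$ of $Y_A$, its sensitivity in the direction $u\in\mathbb R^p$ is
$$D_u(\psi)=E(\psi\,u^Ts_A).$$
This does not depend on the choice of $A$, and $D_u(T^t\psi)=D_u(\psi)$.

A *design* is a family of centred, square-integrable local functions of $Y$ that is closed under shifts. An example is the family of all coordinates of all pairwise sub-scores. Let $\mathcal A$ be its linear span, and let $\mathcal A_n$ be the span of the members that depend only on $Y_{\Lambda_n}$. With a separate weight for every member, the maximal Godambe information $I_n$ is given by
$$u^TI_nu=\sup_{F\in\mathcal A_n}\{2D_u(F)-\mathrm{Var}(F)\}.$$
The maximiser $F_n$ is the projection of $u^Ts_{\Lambda_n}$ onto $\mathcal A_n$.

A *stack* $h$ is a finite vector of members of the design. Fix a cube containing the sites on which it depends. The batched version $\bar h_n$ is the average of $T^th$ over all shifts that put this cube inside $\Lambda_n$, and the same notation is used for any local function. The optimal Godambe information $G_n(h)$ of the batches is given by
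$$u^TG_n(h)u=\sup_w\{2D_u(w^Th)-\mathrm{Var}(w^T\bar h_n)\}.$$
Clearly $G_n(h)\le I_n$.

The following conditions concern only the true distribution.

**(C1)** $Y_t$ is a fixed measurable function of $(X_s,U_s)$ for $s$ in a fixed finite window around $t$. The $U_s$ are independent standard normal variables, and $X$ is an independent centred stationary Gaussian field with values in $\mathbb R^m$. For some $\alpha\in(0,2d)$, the spectral density of $X$ satisfies
$$c|\lambda|^{\alpha-d}\,\mathrm{Id}\le f(\lambda)\le C(1+|\lambda|^{\alpha-d})\,\mathrm{Id},\qquad\lambda\in[-\pi,\pi]^d.$$
Its covariance $\gamma$ has a smooth extension to $\mathbb R^d$ with $|\partial^\nu\gamma(t)|\le C\langle t\rangle^{-\alpha-|\nu|}$ for $|\nu|\le2d$.

**(C2)** $q\alpha+2k\ne d$ for all integers $q\ge1$ and $k\ge0$.

Long memory corresponds to $\alpha<d$. Condition (C1) covers ARFIMA processes with $0<|r|<1/2$, where $\alpha=1-2r$, as well as fractional Gaussian noise and Cauchy covariances. It also covers exponentially decaying covariances with a positive spectral density, for any $\alpha\in(d,2d)$. The observations may be discrete, censored or many-to-one.

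### 2.2 Balanced estimating functions

Let $\mathcal L$ be the space of centred, square-integrable local functions of $(X,U)$. For $\psi\in\mathcal L$ and a deterministic trend $g:\mathbb Z^d\to\mathbb R^m$, put
$$M_\psi(g)=E\,\psi(X+g,U).$$
The *loading* $c_{q,k}(\psi)$ is the finite vector of $q$th derivatives $d^qM_\psi(0)[g_1,\dots,g_q]$. Here each $g_i$ is a monomial in $t$ times a coordinate vector of $\mathbb R^m$, and the degrees sum to $k$. The *exponent* of this loading is $q\alpha+2k$.

Let $\beta_1<\dots<\beta_\tau$ be the distinct exponents below $d$, and let $\kappa=\beta_{\tau+1}$ be the smallest exponent above $d$. Define
$$\mathcal L_j=\{\psi\in\mathcal L:\text{ all loadings with exponent below }\beta_j\text{ vanish}\},\qquad 1\le j\le\tau+1,$$
and let $c_j$ collect the loadings with exponent $\beta_j$. A shift changes a monomial only by terms of lower degree. Hence $\mathcal L_j$ is closed under shifts, and $c_j$ is shift invariant on $\mathcal L_j$.

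We call $\psi$ *balanced* if $\psi\in\mathcal L_{\tau+1}$. This is a finite set of linear constraints. It resembles the higher-order orthogonality to nuisance parameters of Waterman and Lindsay (1996), with the slow fluctuations of $X$ as the nuisance.

Lemma 2 in the Supplement shows that $\mathrm{Var}(\bar\psi_n)\asymp n^{-\beta_j}$ for $\psi\in\mathcal L_j\setminus\mathcal L_{j+1}$. For balanced $\psi$, it shows that $\sqrt N\bar\psi_n$ is asymptotically normal with variance
$$\sigma^2(\psi)=\sum_t\mathrm{Cov}(\psi,T^t\psi).$$
This dichotomy for a fixed function follows the classical theory of Dobrushin and Major (1979) and Breuer and Major (1983). The difficulty addressed here is to control $F_n$, which changes with $n$ and may involve the whole sample.

### 2.3 Information retained by batching

Define
$$J(u)=\sup\{2D_u(\psi)-\sigma^2(\psi):\ \psi\in\mathcal A\text{ balanced}\}\in[0,\infty].$$

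**Theorem 2.1.** *Assume (C1) and (C2). For every design and every $u\in\mathbb R^p$,*
$$\lim_{n\to\infty}\frac{u^TI_nu}{N}=\sup_h\,\liminf_{n\to\infty}\frac{u^TG_n(h)u}{N}=J(u),$$
*where the supremum is over finite stacks. If $J(u)<\infty$, then for every $\varepsilon>0$ there is a balanced $\zeta\in\mathcal A$, not depending on $n$, such that*
$$\limsup_{n\to\infty}\big\|F_n/\sqrt N-\sqrt N\,\bar\zeta_n\big\|\le\varepsilon .$$
*Moreover, $F_n/\sqrt N\to\mathcal N\{0,J(u)\}$ in distribution.*

Position-dependent weights and lags that grow with the sample therefore add nothing to the information rate. This holds even when every individual batch has zero asymptotic efficiency.

The proof rests on a covariance inequality for functions on two cubes of different sizes. It allows any estimating function on $\Lambda_n$ to be balanced at a bounded cost in norm and a negligible cost in sensitivity. A bounded cost suffices, because it is multiplied by the small error in the optimality equation for $\zeta$. The ordering by exponents is borrowed from the power counting of renormalisation theory.

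The next result describes the directions with zero information rate.

**Theorem 2.2.** *Assume (C1) and (C2). Suppose that $J(u)=0$ and that $D_u$ is not identically zero on $\mathcal A$. Let $j$ be the largest index for which $D_u$ is not identically zero on $\mathcal A\cap\mathcal L_j$. Then $j\le\tau$, and for some fixed stack $h$,*
$$u^TI_nu\asymp u^TG_n(h)u\asymp n^{\beta_j}.$$

Thus the only possible growth rates below $N$ are the powers $n^{q\alpha+2k}$.

**Remark 1.** If $\alpha>d-2$, as always holds for time series and planar fields, every exponent below $d$ has $k=0$. Balance then means that the first $\lfloor d/\alpha\rfloor$ derivatives of $E\psi$ with respect to the latent mean vanish. In this case $\psi-T^t\psi$ is balanced, with zero sensitivity and zero long-run variance. A stack therefore needs only one translate of each sub-score.

**Remark 2.** Condition (C2) cannot be dropped. Let $X$ be ARFIMA$(0,1/4,0)$, so that $2\alpha=d=1$. Let $Y_t=X_t+\sqrt\theta\,V$, with one standard normal $V$ common to all sites. At $\theta_0=0$, with one-sided derivatives, the Fisher information is $\iota_n^2/2$, where
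$$\iota_n=\mathbf 1^T\mathrm{Var}(X_{1:n})^{-1}\mathbf 1\ge n^2\Big/\mathrm{Var}\Big(\sum_{t\le n}X_t\Big)\ge c\sqrt n .$$
The information is therefore at least of order $n$. On the other hand, $D(\psi)=c_{2,0}(\psi)/2$. If this is nonzero, the spectral density of the second Hermite component of $\psi$ diverges logarithmically at zero, so $n\mathrm{Var}(\bar\psi_n)\to\infty$. Every fixed batched combination has zero efficiency.

### 2.4 Application to the full likelihood

Take as design the coordinates of the scores of all cubes. Then $\mathcal A_n$ contains the full score, so $I_n$ is the Fisher information of $Y_{\Lambda_n}$. Let $cs_{1:K}$ be the stack of scores of the cubes contained in $\Lambda_K$. Up to a shift, every member of $\mathcal A$ lies in its span for large $K$. Theorem 2.1 and polarisation give the following.

**Corollary 2.1.** *Assume (C1) and (C2), and suppose the Fisher information of $Y_{\Lambda_n}$ is $O(N)$. Then the Fisher information divided by $N$ converges to a matrix $J$, and $s_{\Lambda_n}/\sqrt N\to\mathcal N(0,J)$ in distribution. For every $u$,*
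$$\lim_{K\to\infty}\liminf_{n\to\infty}\frac{u^TG_n(cs_{1:K})u}{N}=u^TJu .$$

When $\alpha>d-2$, one equally weighted block likelihood for each side $1,\dots,K$ is enough. The different block sizes cancel one another's slow terms. For any prescribed efficiency below one, $K$ does not depend on $n$, so the summary requires $O(N)$ evaluations of sub-scores of fixed dimension.

## 3 Posterior distribution conditional on batched summaries

Balance requires exact cancellation, with weights that depend on $\theta_0$. We now show that conditioning on the batches achieves it. Write $\theta=(\mu,\vartheta)$, where $\mu\in\mathbb R^m$ is the latent mean and $\vartheta\in\mathbb R^p$. If $\mu$ is known, it is deleted throughout. The parameter space $\Theta$ is a compact box, and the prior density $\pi$ is continuous and positive on it.

**(C3)** On a neighbourhood of $\Theta$, the latent field is $\mu+X$, where $X$ satisfies the bounds of (C1) with uniform constants and a Lipschitz exponent $\alpha(\vartheta)\in(0,d)$. Its spectral density is continuously differentiable in $\vartheta$, with
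$$|f_\vartheta^{-1/2}(\partial_\vartheta f_\vartheta)f_\vartheta^{-1/2}|\le C\big(1+\big|\log|\lambda|\big|\big).$$

**(C4)** $Y_t$ is a parameter-free function of $(\mu+X_s,V_s)$ on a fixed window around $t$. Given $X$, the $V_s$ are independent with densities $g_\vartheta(\cdot\mid\mu+X_s)$. These are continuously differentiable in $\vartheta$, with supports not depending on $\vartheta$, and for every $k$,
$$\sup_\vartheta\int|\nabla_\vartheta\log g_\vartheta(y\mid x)|^k g_\vartheta(y\mid x)\,dy\le C_ke^{C_k|x|}.$$

Under these conditions the Fisher information for $\vartheta$ is $O(N)$ (Lemma 4). At a point $\theta_0$ satisfying (C2), let $J$ be its limiting rate. Let $S_n(\theta)$ be the full score for $\vartheta$ divided by $\sqrt N$.

**(C5)** The law of $Y$ under $\theta_0$ differs from its law under every other $\theta\in\Theta$. The matrix $J$ is nonsingular, and some finite marginal has nonsingular Fisher information for $\mu$ at $\theta_0$.

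We also consider a summary that needs no pilot estimate. Fix refining finite partitions of the observation space that generate its $\sigma$-field. Let $H_K$ be the vector of empirical frequencies of the patterns on cubes of side $K$, after discretising by the $K$th partition.

**Theorem 3.1.** *Assume (C3) and (C4). For Lebesgue-almost every $\theta_0$ satisfying (C2) and (C5), the following hold.*

**(a)** *For every $u$, the log-likelihood ratio of $(\mu_0,\vartheta_0+u/\sqrt N)$ to $\theta_0$ is*
$$u^TS_n(\theta_0)-\tfrac12u^TJu+o_p(1).$$

**(b)** *In probability,*
$$\Big\|\Pi\{\sqrt N(\vartheta-\vartheta_0)\in\cdot\mid \mathcal T_n\}-\mathcal N\{J^{-1}S_n(\theta_0),J^{-1}\}\Big\|_{TV}\to0$$
*for each of the following statistics $\mathcal T_n$:*

1. *the full data $Y_{\Lambda_n}$;*
2. *the frequencies $(H_1,\dots,H_{K_n})$, for any $K_n\to\infty$ with $K_n\le n$;*
3. *the batched scores $cs_{1:K_n}$ at $\theta_0$ together with $H_{K_0}$, where $K_0$ is fixed and large enough and $K_n\to\infty$ slowly enough.*

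By (a), $J^{-1}$ is the efficiency bound for regular estimators of $\vartheta$. By (b), the summary-based and full posteriors of $\vartheta$ merge. No density approximation for the summaries is assumed, and their individual limits need not be normal.

The proof shows that a single batched statistic retains nearly all the Fisher information on most of a small neighbourhood of $\theta_0$. Integrating this property gives the likelihood ratio. This is an asymptotic form of the link between information and sufficiency discussed by Pollard (2013).

**Remark 3.** The exceptional null set is needed. Let $d=1$, let the $V_t$ be independent $\mathcal N\{(0,\vartheta,\vartheta)^T,\mathrm{Id}\}$ vectors, and observe
$$Y_t=\big(\mathrm{sign}(V_{t,1}V_{t+1,1}),\ V_{t,2}\,\mathrm{sign}(V_{t,1}),\ V_{t,3}\big).$$
The data determine $(V_{t,2})_t$ up to one global sign. The likelihood ratio to $\vartheta_0=0$ is $\cosh(\vartheta\sum V_{t,2})\exp(\vartheta\sum V_{t,3}-n\vartheta^2)$. Here $J=1$, but (a) fails.

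## 4 Examples

### 4.1 ARFIMA$(0,r,0)$ model

Let $Y=X$ with unit innovation variance and $1/4<r<1/2$. All sub-scores are quadratic forms. The score of a block of length $L$ has loading
$$c_{2,0}=-\partial_r\{\mathbf 1^T\mathrm{Var}(X_{1:L})^{-1}\mathbf 1\}.$$
The onewise score is proportional to $\partial_r\gamma(0)$. The lag-$k$ pairwise score contains $Y_tY_{t+k}$ with coefficient $\partial_r[\gamma(k)/\{\gamma(0)^2-\gamma(k)^2\}]$. Each of these quantities is the derivative of a nonconstant analytic function. Outside a countable set of $r$, none of them vanishes and (C2) holds.

For such $r$, each single batched block score has variance of order $n^{4r-2}$, and hence zero efficiency. Yet the onewise and pairwise scores span all centred quadratic forms, including the full score. By Theorem 2.1, the optimal combination of the onewise batch and the first $K$ pairwise batches has asymptotic efficiency tending to one as $K\to\infty$.

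### 4.2 Gamma random field

Let $d=2$ and $Y_t=|X_t|^2$. The $m$ coordinates of $X$ are independent, with known mean zero and covariance
$$\gamma(t)=\omega^2(1+|t|^2/\phi^2)^{-\alpha/2},\qquad\vartheta=(\omega,\phi,\alpha),\quad 0<\alpha<2 .$$
Fields of this kind are fitted by pairwise likelihood (Bevilacqua, Caamaño-Carrillo and Gaetan 2020). The data are unchanged by a rotation of $X$, so even the large-scale averages of $X$ cannot be recovered from them.

The covariance is a gamma mixture over $s$ of the kernels $e^{-s|t|^2}$. Poisson summation gives $f(\lambda)\asymp|\lambda|^{\alpha-2}$. Differentiation in $\vartheta$ inserts a factor $O(1+s+|\log s|)$ in the mixture, which gives (C3). Condition (C4) is immediate, and $\mathrm{Cov}(Y_0,Y_t)=2m\gamma(t)^2$ identifies $\vartheta$.

Suppose $u^TJu=0$. By Theorem 2.1 for the design of all local functions, $D_u$ vanishes on all balanced functions of $Y$. It is therefore a linear combination of loadings. Under a constant shift $a$ of $X$, the product $(Y_0-EY_0)(Y_t-EY_t)$ has mean $2m\gamma(t)^2+4|a|^2\gamma(t)+|a|^4$. Hence there are constants $\lambda_1,\lambda_2$ with
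$$4m\gamma(t)\,\partial_u\gamma(t)=\lambda_1\gamma(t)+\lambda_2\quad\text{for all }t.$$
Letting $t\to\infty$ gives $\lambda_2=0$ and then $\lambda_1=0$. Thus $\partial_u\gamma=0$, so $u=0$ and (C5) holds.

### 4.3 Spatial counts

Take $m=1$ with the same covariance, and let $Y_t$ be conditionally Poisson with mean $e^{\mu+X_t}$, where $\mu$ is unknown. The second factorial moments are $\exp\{2\mu+\gamma(0)+\gamma(t)\}$. They identify $\theta$ and have nonzero derivatives in $\mu$. A constant shift multiplies them all by the same factor. If $u^TJu=0$, the preceding argument shows that $\partial_u\gamma(t)$ is constant in $t$, and hence zero. So (C3)–(C5) hold again.

## 5 Discussion

Under (C1) and (C2), the loss of efficiency of composite likelihood with long memory can be removed by combining finitely many batches. This matters for the selection of summaries. Li, White and Prangle recommend keeping those that converge fastest. In Section 4.1 all the block scores converge slowly, and the efficient estimating function appears only in their combination. Rates should therefore be compared across linear combinations.

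Several questions remain. The theorems give no rate of convergence in $K$. The optimal weights may be signed and matrix valued, so the combination need not be the score of a composite likelihood. Theorem 3.1 concerns the marginal posterior of $\vartheta$ at zero ABC tolerance. It does not address the efficiency constant for $\mu$, the effect of a pilot estimate in the scores, or the cost of sampling.

# Supplement

## A Lemmas on local functions

Assume (C1) and (C2) in Sections A and B. Distances between cubes are in the maximum norm.

**Lemma 1.**

(i) *If $\psi\in\mathcal L_j$, $j\le\tau$, depends on a cube of side $L$, then $|c_j(\psi)|\le CL^{\beta_j/2}\|\psi\|$.*

(ii) *Let $0<\delta\le1$. If $\psi\in\mathcal L_i$ and $\psi'\in\mathcal L_j$ depend on cubes of sides $\ell$ and $L$ at distance $R\ge\delta\max(\ell,L)$, then*
$$|\mathrm{Cov}(\psi,\psi')|\le C_\delta\,(\ell/R)^{\beta_i/2}(L/R)^{\beta_j/2}\|\psi\|\,\|\psi'\|.$$

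(iii) *If $\psi\in\mathcal L$ depends on a fixed cube $B$, then*
$$|\mathrm{Cov}(\psi,T^t\psi)|\le C_B\Big\{\|\psi\|^2\langle t\rangle^{-\kappa}+\sum_{q\alpha+2k<d}|c_{q,k}(\psi)|^2\langle t\rangle^{-q\alpha-2k}\Big\}.$$

*The constants are locally uniform in $\alpha$ and in the constants of (C1). Part (ii) with $i=j=1$ and $\beta_1=\alpha$ does not need (C2).*

*Proof.* **Linear functions.** Let $B$ be a cube of side $\ell$, and let $\mathcal H$ be the Hilbert space of variables $X(b)=\sum_{s\in B}b_s^TX_s$. Let $g$ be smooth on the $\delta\ell/4$-neighbourhood of the convex hull of $B$, and put
$$M=\max_{|\nu|\le d}\ell^{|\nu|}\sup|\partial^\nu g|.$$
Multiply $g$ by a smooth cutoff at scale $\delta\ell$ that equals one on $B$. After $d$ summations by parts, the Fourier series of the product is bounded by $CM\ell^d(1+\ell|\lambda|)^{-d}$. Parseval's identity, the Cauchy–Schwarz inequality and the lower bound on $f$ give
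$$\Big|\sum_sb_s^Tg(s)\Big|\le CM\|X(b)\|\Big\{\int\frac{\ell^{2d}|\lambda|^{d-\alpha}}{(1+\ell|\lambda|)^{2d}}\,d\lambda\Big\}^{1/2}\le CM\ell^{\alpha/2}\|X(b)\|.\tag{1}$$
The last step uses $0<\alpha<2d$. If $b$ annihilates all polynomials of degree below $i\le d$, we may subtract a Taylor polynomial from $g$. The maximum defining $M$ can then be restricted to $i\le|\nu|\le d$.

**Proof of (i).** Define $\xi_g\in\mathcal H$ by $\mathrm{Cov}\{X(b),\xi_g\}=\sum_sb_s^Tg(s)$. Then
$$M_\psi(g)=E\{\psi\exp(\xi_g-\|\xi_g\|^2/2)\}.$$
Let $\psi_q\in\mathcal H^{\otimes q}$ be the symmetric kernel of the $q$th Hermite component of $E(\psi\mid X)$, normalised isometrically. Differentiation gives
$$d^qM_\psi(0)[g_1,\dots,g_q]=\sqrt{q!}\,\langle\psi_q,\xi_{g_1}\otimes\dots\otimes\xi_{g_q}\rangle.\tag{2}$$
By shift invariance we may assume that the cube contains the origin. For a monomial $g$ of degree $k$, (1) then gives $\|\xi_g\|\le C\ell^{\alpha/2+k}$. With $\ell=L$ this proves (i).

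**Proof of (ii).** Let $\mathcal H^{\ge i}$ consist of the $X(b)$ for which $b$ annihilates polynomials of degree below $i$. Put $\mathcal H_i=\mathcal H^{\ge i}\ominus\mathcal H^{\ge i+1}$ for $0\le i<d$, and $\mathcal H_d=\mathcal H^{\ge d}$. Use primes for the second cube. Set $x=\delta\ell/R$ and $y=\delta L/R$, both at most one.

The neighbourhoods of the two cubes are at distance at least $R/2$. Apply (1) in each variable of $\gamma(s-t)$. For $Z\in\mathcal H_a$ and $Z'\in\mathcal H'_{a'}$ this gives
$$|\mathrm{Cov}(Z,Z')|\le C_\delta\,x^{\alpha/2+a}y^{\alpha/2+a'}\|Z\|\,\|Z'\|.$$
The cross-covariance operator therefore factorises as $A\Gamma A'$. Here $A$ multiplies $\mathcal H_a$ by $x^{\alpha/2+a}$, $A'$ is defined likewise with $y$, and $\|\Gamma\|\le C_0$ for some $C_0=C_0(\delta)\ge1$. The noise variables $U$ on the two cubes are independent, so
$$|\mathrm{Cov}(\psi,\psi')|=\Big|\sum_{q\ge1}\langle\psi_q,(A\Gamma A')^{\otimes q}\psi_q'\rangle\Big|\le\sum_{q\ge1}C_0^q\,\|A^{\otimes q}\psi_q\|\,\|A'^{\otimes q}\psi'_q\|.\tag{3}$$

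Say that $\mathcal H_{a_1}\otimes\dots\otimes\mathcal H_{a_q}$ has degree $k=\sum_la_l$. The operator $A^{\otimes q}$ multiplies it by $x^{(q\alpha+2k)/2}$. For $k<d$, the sum of the spaces of degree at most $k$ is spanned by the tensors in (2) formed from monomials of total degree at most $k$. If $\psi\in\mathcal L_i$, all components of $\psi_q$ with $q\alpha+2k<\beta_i$ therefore vanish. Hence
$$\|A^{\otimes q}\psi_q\|\le x^{\max(\beta_i,q\alpha)/2}\|\psi_q\|,$$
and similarly for $\psi'$.

Fix an integer $q_0\ge\kappa/\alpha$. If $C_0(xy)^{\alpha/2}\le1$, each term of (3) is at most $C_0^{q_0}x^{\beta_i/2}y^{\beta_j/2}\|\psi_q\|\|\psi_q'\|$, and summation gives (ii). Otherwise $x$ and $y$ are bounded below, and (ii) follows from the Cauchy–Schwarz inequality.

**Proof of (iii).** On a fixed cube, (2) bounds the degree-$k$ component of $\psi_q$ by $C_B\sum_{k'\le k}|c_{q,k'}(\psi)|$. Use this in (3) for the components with $q\alpha+2k<d$. All other components have exponent at least $\kappa$ and are treated as before. ∎

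**Lemma 2.** *If $\psi\in\mathcal L_j$ with $j\le\tau$, then $\mathrm{Var}(\bar\psi_n)\le Cn^{-\beta_j}$, with a matching lower bound when $c_j(\psi)\ne0$. If $\psi$ is balanced and depends on a cube of side $L$, then*
$$\sum_t|\mathrm{Cov}(\psi,T^t\psi)|\le CL^d\|\psi\|^2,\tag{4}$$
*with $C$ independent of $L$ and $\psi$. In this case $N\mathrm{Var}(\bar\psi_n)\to\sigma^2(\psi)$ and $\sqrt N\bar\psi_n\to\mathcal N\{0,\sigma^2(\psi)\}$.*

*Proof.* By Lemma 1(ii), the covariance at lag $t$ is at most $C\min\{1,(L/|t|)^{\beta_j}\}\|\psi\|^2$. Summation gives the upper bounds and the limit of the variance. The lower bound is Lemma 1(i) applied to $\bar\psi_n$, since $c_j(\bar\psi_n)=c_j(\psi)$.

For normality, it suffices to approximate $\sqrt N\bar\psi_n$ in $L^2$, uniformly for large $n$, by normalised sums of finitely dependent stationary fields. Expand $\psi$ in Hermite polynomials of $(X,U)$. Each component is balanced, and by (4) the expansion may be truncated.

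Consider the component of order $q$, and let $k\ge0$ be minimal with $q\alpha+2k>d$. The coefficients of its terms involving only $X$ annihilate polynomials on $\mathbb Z^{dq}$ of degree below $k$. Taylor expansion of their generating polynomial at $(1,\dots,1)$ shows that they are sums of $k$-fold differences. The component is thus a finite sum of Wick products ${:}Z^1\cdots Z^q{:}$ of two kinds. Either some factor is a value of $U$, or each $Z^l$ is a $k_l$-fold difference of a coordinate of $X$, with $\sum_lk_l=k$.

Write each factor as a filter of a common vector white noise, with transfer function $w_l$. For a factor from $U$, $w_l$ is bounded. For the others, $|w_l|^2\le C(1+|\lambda|^{\alpha+2k_l-d})$, which belongs to $L^a$ whenever $1-1/a<(\alpha+2k_l)/d$. For $q\ge2$ we can therefore choose finite $a_l\ge1$ with $w_l\in L^{2a_l}$ and $\sum_l(1-1/a_l)=1$. Young's inequality gives, for any finite set $B$,
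$$\mathrm{Var}\Big(\sum_{t\in B}T^t\,{:}Z^1\cdots Z^q{:}\Big)\le C|B|\,\big\||w_1|^2*\dots*|w_q|^2\big\|_\infty\le C|B|\prod_l\|w_l\|_{L^{2a_l}}^2 .$$
By multilinearity, each $w_l$ may be replaced by a trigonometric polynomial close to it in $L^{2a_l}$. For $q=1$, the transfer function is bounded and continuous at zero, and may be replaced by its value there. The resulting fields are finitely dependent. ∎

## B Proofs of Theorems 2.1 and 2.2

**Lemma 3.** *There are fixed finite vectors $\chi_j$ with entries in $\mathcal A\cap\mathcal L_j$, $j\le\tau$, and a constant $C$ with the following property. For large $n$, every $F\in\mathcal A_n$ with $\|F\|=1$ can be written as*
$$F=\widetilde F+\sum_{j\le\tau}\lambda_j^T\bar\chi_{j,n},\qquad|\lambda_j|\le Cn^{\beta_j/2},\qquad\|\widetilde F\|\le C,$$
*where $\widetilde F\in\mathcal A$ is balanced and depends only on $Y_{\Lambda_n}$.*

*Proof.* Choose $\chi_j$ so that the images of its entries under $c_j$ form a basis of $c_j(\mathcal A\cap\mathcal L_j)$. Start from $F^{(1)}=F$. Given $F^{(j)}\in\mathcal A\cap\mathcal L_j$, choose $\lambda_j$ with $c_j(\lambda_j^T\chi_j)=c_j(F^{(j)})$, and put
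$$F^{(j+1)}=F^{(j)}-\lambda_j^T\bar\chi_{j,n}.$$
Shift invariance of $c_j$ gives $F^{(j+1)}\in\mathcal A\cap\mathcal L_{j+1}$. Lemma 1(i) gives $|\lambda_j|\le Cn^{\beta_j/2}\|F^{(j)}\|$, and Lemma 2 gives $\|\bar\chi_{j,n}\|\le Cn^{-\beta_j/2}$. Hence $\|F^{(j+1)}\|\le C\|F^{(j)}\|$. Take $\widetilde F=F^{(\tau+1)}$. ∎

*Proof of Theorem 2.1.* Write $D=D_u$ and $J=J(u)$.

**Lower bound.** Let $\zeta\in\mathcal A$ be balanced, and let $h$ be any stack whose span contains it. The estimating function $N\bar\zeta_n$ and Lemma 2 give
$$\liminf_n u^TG_n(h)u/N\ge2D(\zeta)-\sigma^2(\zeta).$$
Since $G_n(h)\le I_n$, it remains to prove $\limsup_n u^TI_nu/N\le J$ when $J<\infty$.

**The optimality equation.** For balanced functions put $[\zeta,\psi]=\sum_t\mathrm{Cov}(T^t\zeta,\psi)$. Choose a balanced $\zeta\in\mathcal A$ with $2D(\zeta)-\sigma^2(\zeta)\ge J-\varepsilon^2$. Comparing $\zeta$ with $\zeta+a\psi$ for all real $a$ gives
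$$|D(\psi)-[\zeta,\psi]|\le\varepsilon\,\sigma(\psi)\quad\text{for every balanced }\psi\in\mathcal A.\tag{5}$$
The definition of $J$ also gives $D(\zeta)\le\sqrt J\,\sigma(\zeta)$. Together with (5) for $\psi=\zeta$, this yields $\sigma(\zeta)\le\sqrt J+\varepsilon$.

**Upper bound.** Let $F\in\mathcal A_n$ with $\|F\|=1$, and decompose it by Lemma 3. All error terms below are uniform in $F$. Since $D$ is shift invariant and $\beta_j<d$,
$$D(F-\widetilde F)=\sum_j\lambda_j^TD(\chi_j)=o(\sqrt N).$$
By (4), $\sigma(\widetilde F)\le C\sqrt N$. Thus (5) gives
$$D(F)\le[\zeta,\widetilde F]+C\varepsilon\sqrt N+o(\sqrt N),\tag{6}$$
where $C$ does not depend on $\varepsilon$.

Fix $0<\delta<1$. Let $W$ be the sum of $T^t\zeta$ over the cube obtained by enlarging $\Lambda_n$ by $2\delta n$ on every side. For large $n$, Lemma 1(ii) applies to $\widetilde F$ and each remaining translate of $\zeta$. Both are balanced, so
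$$|[\zeta,\widetilde F]-\mathrm{Cov}(W,\widetilde F)|\le C_{\delta,\zeta}\sum_{|t|\ge\delta n}|t|^{-\kappa/2}(n/|t|)^{\kappa/2}=O(n^{d-\kappa/2})=o(\sqrt N).$$
The same lemma bounds $|\mathrm{Cov}(T^t\zeta,\chi_j)|$ by a constant times $\langle t\rangle^{-(\kappa+\beta_j)/2}$. As $\beta_j<d<\kappa$,
$$|\mathrm{Cov}(W,\bar\chi_{j,n})|\le C_\zeta\sum_{|t|\le Cn}\langle t\rangle^{-(\kappa+\beta_j)/2}=o\big(n^{(d-\beta_j)/2}\big).$$
Multiplying by $|\lambda_j|$ shows that $\mathrm{Cov}(W,F-\widetilde F)=o(\sqrt N)$. Consequently
$$[\zeta,\widetilde F]=\mathrm{Cov}(W,F)+o(\sqrt N)\le\|W\|+o(\sqrt N)=\sqrt N\{(1+4\delta)^{d/2}\sigma(\zeta)+o(1)\}.$$
Now $u^TI_nu$ is the supremum of $D(F)^2$ over such $F$. By (6),
$$\limsup_n\,(u^TI_nu/N)^{1/2}\le(1+4\delta)^{d/2}(\sqrt J+\varepsilon)+C\varepsilon.$$
Letting $\delta$ and $\varepsilon$ tend to zero proves the first assertion.

**Approximation of $F_n$.** Since $\bar\zeta_n\in\mathcal A_n$, we have $\mathrm{Cov}(F_n,\bar\zeta_n)=D(\zeta)$. Hence
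$$\|F_n/\sqrt N-\sqrt N\bar\zeta_n\|^2\to J-2D(\zeta)+\sigma^2(\zeta)\le\varepsilon^2 .$$
Asymptotic normality follows from Lemma 2. ∎

*Proof of Theorem 2.2.* If $D_u(\psi)\ne0$ for some balanced $\psi\in\mathcal A$, a small multiple of $\psi$ shows that $J(u)>0$. Hence $j\le\tau$. In Lemma 3, $D_u$ vanishes on $\widetilde F$ and on $\chi_i$ for $i>j$. Thus $|D_u(F)|\le Cn^{\beta_j/2}$, and $u^TI_nu\le Cn^{\beta_j}$.

Conversely, take $\psi\in\mathcal A\cap\mathcal L_j$ with $D_u(\psi)\ne0$, and a stack $h$ whose span contains it. By Lemma 2,
$$u^TG_n(h)u\ge D_u(\psi)^2/\mathrm{Var}(\bar\psi_n)\ge cn^{\beta_j}.\qquad∎$$

## C Proof of Theorem 3.1

### C.1 Notations and lemmas

Write $\alpha=\alpha(\vartheta_0)$ and $b_n=n^{-\alpha/2}$. For $z=(v,u)$, put
$$\theta_n(z)=(\mu_0+b_nv,\ \vartheta_0+u/\sqrt N).$$
The subscript $z$ indicates the law under $\theta_n(z)$, and $Z_n(z)$ is its likelihood ratio to $\theta_0$ for $Y_{\Lambda_n}$.

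Call a local function *simple* if it depends on $Y$ only through one of the fixed finite partitions. On each cube, the simple functions are dense in $L^2$. A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. By (4), every balanced function of $Y$ can therefore be approximated by balanced simple functions, both in $L^2$ and in the seminorm $\sigma$.

**Lemma 4.** *Every finite marginal of $Y$ is differentiable in quadratic mean. Uniformly in $\theta$, the Fisher information of $Y_{\Lambda_n}$ is $O(N)$ for $\vartheta$ and $O(n^{\alpha(\vartheta)})$ for $\mu$. The mean and the loadings of a bounded local function are continuously differentiable in $\theta$ and smooth in $\mu$.*

*Proof.* The finite marginals of $(\mu+X,V)$ have continuously differentiable densities with a fixed support. Their scores have uniformly bounded moments of every order. They are therefore differentiable in quadratic mean. By (2), loadings are expectations against polynomials in $X$ with continuously differentiable coefficients, which gives the last assertion.

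A statistic inherits differentiability in quadratic mean, and its score is the conditional expectation of the original score (Le Cam and Yang 1988; Pollard 2013). It thus suffices to bound the complete-data information. For $\mu$ use (1) with constant $g$. The densities $g_\vartheta$ contribute $O(N)$ by (C4).

The remaining term is $\frac12\mathrm{tr}\{(\Sigma^{-1}\partial\Sigma)^2\}$, where $\Sigma$ is the latent covariance matrix on a cube of side $n+O(1)$. Let $(\varphi_i)$ be an orthonormal basis, in $L^2(f)$, of the vector trigonometric polynomials on that cube. The trace is the squared Hilbert–Schmidt norm of the compression of multiplication by $f^{-1}\partial f$ to their span. It is at most
$$C\int\big(1+\big|\log|\lambda|\big|\big)^2|f(\lambda)|\sum_i|\varphi_i(\lambda)|^2\,d\lambda .$$
Since $f$ is bounded below, $\Sigma^{-1}$ is bounded, and so $\sum_i|\varphi_i|^2\le CN$. The integral is $O(N)$. ∎

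**Lemma 5.** *For a bounded local function $\psi$ and $k\ge2$, uniformly in $\theta$,*
$$(E_\theta|\bar\psi_n-E_\theta\psi|^k)^{1/k}\le C_k\{\mathrm{Var}_\theta(\bar\psi_n)^{1/2}+N^{-1/2}\}.$$

*Proof.* Since $f$ is bounded below, $X$ is the sum of a stationary Gaussian field $X^\circ$ and an independent white noise of fixed positive variance. Given $X^\circ$, the $T^t\psi$ are bounded and finitely dependent. Thus $\bar\psi_n$ differs from $\Psi=E_\theta(\bar\psi_n\mid X^\circ)$ by $O(N^{-1/2})$ in $L^k$.

The function $\Psi$ is an average of local functions of $X^\circ$ with bounded derivatives of all orders. Regard it as a function of a standard Gaussian vector. For $j>d/\inf\alpha(\vartheta)$, its $j$th derivative satisfies
$$|\nabla^j\Psi|_{HS}^2\le CN^{-2}\sum_{s,t\in\Lambda_n}\langle s-t\rangle^{-j\alpha(\vartheta)}\le C/N.$$
The Gaussian Poincaré inequality $\|G-EG\|_{L^k}\le C_k\|\nabla G\|_{L^k}$ holds for Hilbert-valued $G$, with the Hilbert–Schmidt norm of the derivative (Pisier 1986). Iterating it, as in Adamczak and Wolff (2015), gives
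$$\|\Psi-E\Psi\|_{L^k}\le C\sum_{1\le i<j}|E\nabla^i\Psi|_{HS}+CN^{-1/2}.$$
Finally, the Hermite expansion gives $|E\nabla^i\Psi|_{HS}^2\le i!\,\mathrm{Var}(\Psi)\le i!\,\mathrm{Var}_\theta(\bar\psi_n)$. ∎

**Lemma 6.** *Let $\theta_0$ satisfy (C2), and let $\psi$ be a bounded local function that is centred and balanced at $\theta_0$. For some $0<\eta<\alpha/2$, uniformly over $|\theta_n(z)-\theta_0|\le n^\eta b_n$,*
$$\sqrt N\,E_z\psi=D_u(\psi)+o(1+|u|),\qquad N\mathrm{Var}_z(\bar\psi_n)=\sigma^2(\psi)+o(1)+O(|u|^2n^{-\alpha}).$$

*Proof.* A $\mu$-derivative of a loading of type $(q,k)$ is a loading of type $(q+1,k)$. At $\theta_0$, all loadings with exponent below $\kappa$ vanish. Lemma 4 and Taylor's theorem give $|E_{(\mu,\vartheta_0)}\psi|\le C|\mu-\mu_0|^{\kappa/\alpha}$. For $\beta=q\alpha+2k<d$, they also give
$$|c_{q,k}(\psi;\theta)|\le C\{|\vartheta-\vartheta_0|+|\mu-\mu_0|^{(\kappa-\beta)/\alpha}\}.$$
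Choose $\eta$ so that $2\eta\kappa/\alpha<\kappa-d$. The expansion of the mean follows.

In the stated region $n^{\alpha(\vartheta)}\asymp n^\alpha$. The set of pairs $(q,k)$ with exponent below $d$ is constant there, and the other exponents stay bounded away from $d$. Sum Lemma 1(iii) over $|t|\le Cn$. Its first term is uniformly summable, and the others contribute at most
$$C\sum|c_{q,k}(\psi;\theta)|^2n^{d-\beta}\le C|u|^2n^{-\alpha}+Cn^{d-\kappa+2\eta\kappa/\alpha}.$$
Each fixed covariance is continuous in $\theta$, which proves the expansion of the variance. ∎

**Lemma 7.** *Let $\theta_0$ satisfy (C2) and (C5). For large fixed $K_0$ and any $\varepsilon>0$, there are events $\Omega_n$ determined by $H_{K_0}$ such that, for large $n$,*
$$P_0(\Omega_n)\ge1-\varepsilon,\qquad P_z(\Omega_n)\le C(1+|z|)^{-m-p-1}\quad\text{whenever }\theta_n(z)\in\Theta.$$

*Proof.* Since $J$ is nonsingular, Theorem 2.1 provides a balanced simple $\mathbb R^p$-valued function $\psi$ with $D_u(\psi)=u$. Balance implies that its mean has zero $\mu$-derivative. By (C5), we can append simple functions so that the mean has an injective derivative in $\theta$ at $\theta_0$. By identifiability, continuity and compactness, appending finitely many more gives a centred simple vector $\chi$ with $|E_\theta\chi|\ge c|\theta-\theta_0|$ on $\Theta$. Put
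$$\Omega_n=\{|\bar\chi_n|\le Mb_n,\ \sqrt N|\bar\psi_n|\le M\}.$$
By Lemma 2, $P_0(\Omega_n)\ge1-\varepsilon$ for large $M$.

Let $\rho=|\theta_n(z)-\theta_0|$. Lemmas 1(ii) and 5 bound every $L^k$ norm of $\bar\chi_n-E_z\chi$ by $C_kn^{-\alpha(\vartheta)/2}$. If $\rho>1/\log n$, Markov's inequality makes $P_z(\Omega_n)$ smaller than any power of $n$. If $\rho\le1/\log n$, then $n^{-\alpha(\vartheta)/2}\le Cb_n$, and
$$P_z(\Omega_n)\le C_k(1+\rho/b_n)^{-k}.\tag{7}$$
Since $|z|\le C\sqrt N$, this settles the case $\rho\ge n^\eta b_n$.

For smaller $\rho$, (7) gives the bound $C_k(1+|v|)^{-k}$. By Lemma 6, $\sqrt N\bar\psi_n$ has mean $u+o(1+|u|)$. By Lemmas 5 and 6, its centred $L^k$ norm is at most
$$C_k(1+|u|n^{-\alpha/2})\le C_k'(1+|u|)^{1-\alpha/d}.$$
Hence also $P_z(\Omega_n)\le C_k(1+|u|)^{-k\alpha/d}$. Take $k$ large. ∎

### C.2 Proof of the theorem

**Step 1: choice of $\theta_0$.** Put $j_n(\theta)=E_\theta|S_n(\theta)|^2$, which is uniformly bounded by Lemma 4. The averages of a bounded measurable function over axis-parallel rectangles shrinking to a point converge to its value at almost every point (Jessen, Marcinkiewicz and Zygmund 1935). Apply this to $\sup_{n\ge k}j_n$ for each $k$. Under (C2), $j_n(\theta_0)\to\mathrm{tr}J$ by Corollary 2.1. So for almost every interior $\theta_0$ satisfying (C2), and every box $Q=[-R,R]^{m+p}$,
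$$\limsup_n\frac1{|Q|}\int_Qj_n\{\theta_n(z)\}\,dz\le\mathrm{tr}J.\tag{8}$$
Fix such a point that also satisfies (C5).

**Step 2: the score near $\theta_0$.** By Theorem 2.1, there is a balanced simple $\mathbb R^p$-valued $\zeta$ with
$$2\,\mathrm{tr}\nabla_\vartheta E_{\theta_0}\zeta-\sum_i\sigma^2(\zeta_i)\ge\mathrm{tr}J-\varepsilon^2.$$
Then $\limsup_n\|S_n(\theta_0)-\sqrt N\bar\zeta_n\|\le\varepsilon$. Taking covariances with $S_n(\theta_0)$ gives $\nabla_\vartheta E_{\theta_0}\zeta=J+O(\varepsilon)$. For every $\theta$,
$$E_\theta|S_n(\theta)-\sqrt N(\bar\zeta_n-E_\theta\zeta)|^2=j_n(\theta)-2\,\mathrm{tr}\nabla_\vartheta E_\theta\zeta+N\,\mathrm{tr}\mathrm{Var}_\theta(\bar\zeta_n).$$
By (8) and Lemma 6, the average of this expression over $\theta_n(Q)$ has upper limit at most $\varepsilon^2$. Lemma 6 also gives $\sqrt NE_z\zeta=Ju+O(\varepsilon)+o(1)$ on $Q$.

Let $\varepsilon$ tend to zero sufficiently slowly with $n$. We obtain statistics $\Delta_n=S_n(\theta_0)+o_p(1)$ such that, for every $Q$,
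$$\int_QE_z|S_n\{\theta_n(z)\}-\Delta_n+Ju|^2\,dz\to0,\qquad\sup_{z\in Q}E_z|\Delta_n|^2=O(1).\tag{9}$$

**Step 3: the likelihood ratio.** Put $e_n(u)=\exp(u^T\Delta_n-u^TJu/2)$ and
$$w_n(v,u)=\{Z_n(v,u)/e_n(u)\}^{1/2}\,\mathbf 1\{|\Delta_n|\le M\}.$$
By Lemma 4, these maps from $Q$ into $L^2(P_0)$ are differentiable and uniformly Lipschitz. Moreover,
$$\nabla_uw_n=\tfrac12[S_n\{\theta_n(z)\}-\Delta_n+Ju]\,w_n,$$
so $\int_Q\|\nabla_uw_n\|^2dz\to0$ by (9). The Poincaré inequality on a cube shows that $\|w_n(v,u)-w_n(v,u')\|^2$ has integral tending to zero over $(v,u,u')$. The Lipschitz bound makes this convergence uniform. Since $M$ is arbitrary,
$$Z_n(v,u)=Z_n(v,0)e_n(u)+o_p(1),$$
and the error tends to zero in $L^1$ on $\{|\Delta_n|\le M\}$. Taking $v=0$ proves (a).

The ratio $Z_n(v,0)$ is a conditional expectation of a Gaussian shift likelihood ratio, so $E_0Z_n(v,0)^2\le e^{C|v|^2}$. By (9), $E_0[Z_n(z)\mathbf 1\{|\Delta_n|>M\}]\le C/M^2$. Hence $Z_n(z)$ is uniformly integrable for each $z$. Let $\Delta_n'$ be any statistic with $\Delta'_n=S_n(\theta_0)+o_p(1)$, and define $e_n'$ from it. It follows that
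$$E_0\big[|Z_n(v,u)-Z_n(v,0)e_n'(u)|\,\mathbf 1\{|\Delta_n'|\le M\}\big]\to0.\tag{10}$$
By bounded convergence, the same holds after integration over $Q$.

**Step 4: the posterior.** Each statistic $\mathcal T_n$ in (b) determines the events of Lemma 7 for large $n$. It also determines some $\Delta_n'=S_n(\theta_0)+o_p(1)$. For the frequencies this follows from Step 2. For the block scores it follows from Theorem 2.1 and a diagonal argument.

Given $\mathcal T_n$, the posterior density of $z$ is proportional to $\pi\{\theta_n(z)\}Z_n^{\mathcal T}(z)$, where $Z_n^{\mathcal T}=E_0(Z_n\mid\mathcal T_n)$. For $|z|\le1$, Lemma 4 gives
$$E_0|Z_n^{\mathcal T}(z)-1|\le E_0|Z_n(z)-1|\le C|z|.$$
Integrating over a small ball shows that the normalising constant is bounded away from zero in probability. By Lemma 7,
$$E_0\Big[\mathbf 1_{\Omega_n}\int_{Q^c}\pi\{\theta_n(z)\}Z_n^{\mathcal T}(z)\,dz\Big]\le C\int_{Q^c}(1+|z|)^{-m-p-1}dz\le C/R.$$
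The posterior mass outside $Q$ is therefore small in probability when $R$ is large.

By conditional Jensen's inequality, (10) remains true with $Z_n^{\mathcal T}$ in place of $Z_n$. Also $\pi\{\theta_n(z)\}\to\pi(\theta_0)$ uniformly on $Q$. The posterior restricted to $Q$ is thus within $o_p(1)$ in total variation of the law proportional to $Z_n^{\mathcal T}(v,0)e_n'(u)$. The $u$-marginal of this law is $\mathcal N(J^{-1}\Delta_n',J^{-1})$ restricted to $[-R,R]^p$. Letting $R\to\infty$ proves (b). ∎
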